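# Stable Multi-Layer Convolutional Sparse Codes Are Linear on Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-layer convolutional sparse coding (ML-CSC) model reads the forward pass of a convolutional neural network (CNN) as a pursuit. It guarantees unique and stable features whenever these are sparse relative to the coherence of the filters. We show that on images of shapes, this same condition forces the features to be linear. Suppose that a model satisfies the uniqueness condition with a fixed margin, and that it approximates piecewise constant $n\times n$ images, together with their cropped and dimmed versions, to accuracy $\epsilon$. If the edges have bounded length, its $i$-th representation is within $O(C^i\epsilon\log n)$ of one linear function of the image. The constant $C$ depends only on the margin, and not on the number, size or stride of the filters. As a result, the model cannot separate a disc from a square of equal area by more than this amount, and it faces a sparsity barrier at the curvelet rate. The main tool is a rigidity property of sparse coding that holds up to the classical uniqueness threshold. Finally, we show that the obstruction to classification disappears once each atom may appear together with its negative.

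## 1. Introduction

Papyan, Romano and Elad (2017) asked for which signals the CNN architecture is designed, and proposed the ML-CSC model as the answer. In this model an image is a sparse combination of shifted filters, the coefficient vector is again such a combination, and so on. Layered thresholding in this model has the form of a forward pass, and a bound on the number of non-zeros per stripe makes all the representations unique and stable. Later work built on conditions of this kind to study projections onto the model (Sulam et al., 2018), joint pursuits (Aberdam et al., 2019), robust classification (Romano et al., 2020) and convergence rates of networks (Li et al., 2024).

Whether images meet these conditions has remained in doubt. Simon and Elad (2019) argued that images call for smooth filters, which are coherent with their own shifts, and suggested strides as a remedy. Luther and Seung (2022) observed that dictionaries learned from images are far from restricted isometries. Guth et al. (2022) found that networks classify much less accurately when their nonlinearities only threshold amplitudes. These findings concern particular filters or trained networks. They leave open the possibility that a better choice of dictionaries, strides and depth would fit images and also extract useful nonlinear features.

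We rule out this possibility for shapes. The starting point is that a part of an image is also an image, and that an image is the sum of its two halves. If a model describes the whole and the parts, we prove that the representation of the whole is nearly the sum of the representations of the parts. Repeating this down to the pixels shows that *every layer computes a nearly linear function of the image*. In the noiseless case this is exact, at every depth and for arbitrary images. With model errors it holds for piecewise constant images, at the price of a logarithm of the resolution and a constant factor per layer. Known stability bounds for the layered model also lose a factor per layer.

The difficulty is that uniqueness compares two sparse vectors, whereas additivity involves three, and the atoms of three admissible vectors may be linearly dependent. We overcome this by showing that sparse codes vary almost affinely along any segment of almost sparse signals. The constant is independent of all dimensions, and the result may be useful for single-layer sparse coding as well.

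Section 2 recalls the model, and Section 3 defines what it means to fit an image. The main theorems are in Section 4. Section 5 draws consequences for classification and sparsity, and Section 6 shows how rectification escapes the theorems. Section 7 lists open questions. The longer proofs are in the appendices.

## 2. Background

### 2.1 The ML-CSC Model

An image is an $n\times n$ array with periodic boundaries, where $n\ge2$ is a power of two. We view it as a function on the unit torus $\Omega$, so that $\|X\|$ is its root mean square and $|R|$ is the area of a region $R$. For coefficient vectors, $\|\cdot\|$ is the $\ell_2$ norm.

A model of depth $K$ consists of convolutional dictionaries $D_1,\dots,D_K$ and integers $\lambda_1,\dots,\lambda_K\ge1$. The number of filters, their size and their stride are arbitrary, and fully connected layers are allowed. The atoms $d_j$ have unit norm. The mutual coherence $\mu_i$ is the largest absolute inner product of two distinct atoms of $D_i$.

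Write $k\sim j$ if the windows of atoms $k$ and $j$ overlap, including the case $k=j$. The set $\{k:k\sim j\}$ is a *stripe*, and $\|\Gamma\|_{0,\infty}$ is the largest number of non-zeros of $\Gamma$ in a stripe. A tuple $(\Gamma_1,\dots,\Gamma_K)$ is *admissible* if $\|\Gamma_i\|_{0,\infty}\le\lambda_i$ for all $i$. An image $X=\Gamma_0$ belongs to the model if some admissible tuple satisfies
$$\Gamma_{i-1}=D_i\Gamma_i,\qquad 1\le i\le K.$$

### 2.2 Uniqueness and Stability

Theorem 4 of Papyan, Romano and Elad (2017) states that this tuple is unique if $\lambda_i<\frac12(1+1/\mu_i)$ for all $i$. Their other recovery guarantees assume at least this much, and their stability bound diverges as the inequality becomes tight. We therefore fix a margin $0<\gamma<1$ and work with the condition
$$\lambda_i\le\frac{1-\gamma}{2}\Big(1+\frac1{\mu_i}\Big),\qquad 1\le i\le K.\tag{U}$$

By Gershgorin's theorem (Papyan, Sulam and Elad, 2017),
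$$\big|\,\|D_iw\|^2-\|w\|^2\big|\le(k-1)\mu_i\|w\|^2\quad\text{whenever }\|w\|_{0,\infty}\le k.\tag{1}$$

Condition (U) alone does not make the representation linear. Take the union of two incoherent orthonormal bases of $\mathbb R^N$, so that the code of $d_j$ is the $j$-th coordinate vector. For any linear map $L$, the matrix $LD$ has rank at most $N$. Hence $\|I-LD\|_F^2\ge N$, and $L$ misses the code of some atom by at least $1/\sqrt2$.

## 3. From Molecules to Pixels: Images and Their Crops

We allow a model error in every layer, as the noisy deep coding problem does.

**Definition 1** *The misfit of an admissible tuple for an image $Z=\Gamma_0$ is $\sum_{i=1}^K\|\Gamma_{i-1}-D_i\Gamma_i\|$. Let $e(Z)$ be the least misfit, and let $(\Gamma_1(Z),\dots,\Gamma_K(Z))$ attain it.*

The minimum exists because the admissible tuples form a finite union of subspaces. We break ties measurably and so that $\Gamma_i(cZ)=c\,\Gamma_i(Z)$ for all real $c$.

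The choice of a minimizer matters little. Suppose (U) holds and two admissible tuples have misfits $e,e'$ for images $Z,Z'$. Since $1-(2\lambda_i-1)\mu_i\ge\gamma$, applying (1) one layer at a time gives
$$\|\Gamma_i-\Gamma_i'\|\le\gamma^{-i/2}\big(\|Z-Z'\|+e+e'\big).\tag{2}$$
Our results thus apply to any pursuit that recovers the representations, up to that pursuit's own error.

Next we describe the crops. Halve $\Omega$ vertically, halve each part horizontally, and continue alternately until the pixels are reached. The resulting sets are the *dyadic rectangles*. The halves of a dyadic rectangle $R$ are denoted by $R'$ and $R''$.

**Definition 2** *A model $\epsilon$-fits an image $X$ if, for every dyadic rectangle $R$ larger than a pixel and all $a,b\in[0,1]$,*
$$e\big(aX1_{R'}+bX1_{R''}\big)\le\epsilon\,|R|^{1/2}.$$

In words, the model still describes $X$ when it is seen through a window whose two halves may be dimmed. The factor $|R|^{1/2}$ asks for the same error per pixel of the window at every window size.

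**Definition 3** *The edge cost of $X$ is $\ell(X)=\sum_R|R|^{1/2}$, summed over the dyadic rectangles on which $X$ is not constant.*

Suppose $X$ consists of the pixel averages of a function that is locally constant away from $q$ curves of total length $a$. These curves enter at most $4(a2^k+q)$ dyadic squares of side $2^{-k}$. Counting each such square and its two halves gives
$$\ell(X)\le10\,a\log_2n+20\,q.\tag{3}$$

## 4. The Collapse of the Hierarchy

### 4.1 The Noiseless Case

What can a model compute on images that it describes perfectly? Uniqueness alone answers this question.

**Theorem 4** (Exact collapse): *Suppose that every image in the model has a unique representation, and that the model $0$-fits $X$. Then, for every layer $i$,*
$$\Gamma_i(X)=\sum_{\text{pixels }p}X(p)\,\Gamma_i(1_p).$$

The short proof is in Appendix A. It uses the pigeonhole principle over all possible supports, so it gives no useful bound when $\epsilon>0$.

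### 4.2 Sparse Codes along a Segment

A large dictionary can approximate nearby signals with different supports. Could the support drift as the signal moves along a segment, bending the path of the code? The following lemma shows that any such bending is of the order of the model error.

**Lemma 5** (Rigidity along a segment): *For every $0<\gamma<1$ there are an even integer $M$ and a constant $C_0\ge1$, depending only on $\gamma$, with the following property. Let $D$ be a convolutional dictionary of coherence $\mu$, let $Y_t$ depend affinely on $t=0,\dots,M$, and let $g_0,\dots,g_M$ be coefficient vectors. Assume that for every $t$*

*a) $\|g_t\|_{0,\infty}\le\lambda\le\frac{1-\gamma}2(1+1/\mu)$; and*

*b) $\|Y_t-Dg_t\|\le\epsilon$.*

*Then, for every $t$,*
$$\Big\|g_t-\Big(1-\frac tM\Big)g_0-\frac tMg_M\Big\|\le C_0\,\epsilon.$$

The proof is in Appendix B, and its idea is as follows. A coefficient that leaves zero and returns must bend at least as much while it is active as it does at the moments of entry and exit. So about half of all bending takes place on the current support, and this is where the threshold $\frac12$ enters. On the other hand, second differences of $g_t$ are almost null vectors of $D$, and such vectors have less than half of their $\ell_1$ mass on an admissible support. We deduce that there is a short run of times with almost no bending. The line through this run is sparse, and a uniqueness argument forces it to approximate the whole path. Exponential weights make the argument local, and hence independent of the image size.

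### 4.3 The Noisy Case

We can now state the main result, which is proved in Appendix C.

**Theorem 6** (Collapse in the presence of model errors): *Assume that*

*a) the model satisfies (U); and*

*b) it $\epsilon$-fits the constant image $1$.*

*Then there are linear maps $L_1,\dots,L_K$ such that every image $X$ with values in $[-1,1]$ that the model $\epsilon$-fits satisfies*
$$\|\Gamma_i(X)-L_iX\|\le A_i\,\epsilon\,\ell(X),\qquad1\le i\le K.$$
*The constants may be chosen as follows.*

1. *In general, $A_i=C_\gamma^{\,i}$, where $C_\gamma\ge\gamma^{-1/2}$ depends only on $\gamma$.*
2. *If $\lambda_j<\frac13(1+1/\mu_j)$ for all $j$, one may take*
$$A_i=6\prod_{j\le i}\big(1-(3\lambda_j-1)\mu_j\big)^{-1/2},$$
*and Definition 2 is needed only for $a,b\in\{0,1\}$.*

The condition in the second item is the one under which Papyan, Romano and Elad (2017) prove the stability of layered basis pursuit. If $\lambda_j\le\frac14(1+1/\mu_j)$ for all $j$, that item gives $A_i\le6\cdot2^i$. Their Theorem 5 bounds the error in layer $i$, under noise of norm $\epsilon$, by a quantity that is at least $2^i\epsilon$. In this range, therefore, the entire nonlinear part of the features is at most $6\ell(X)$ times the theory's own error bar, *at every depth*. By (3), this factor is logarithmic for shapes.

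Theorem 6 belongs to the tradition of results stating that nearly additive maps are close to additive ones (Kalton and Roberts, 1983). Here additivity is available only along a tree, and must itself be derived from sparsity.

The hypotheses can be met. An orthonormal dictionary has $\mu=0$ and fits every image once $\lambda$ is large enough. The theorem says that redundant and deep models share its linearity.

## 5. What the Model Cannot Do

### 5.1 Telling a Disc from a Square

Romano et al. (2020) classify by applying a linear function to the deepest representation. We say that two classes are separated with *margin* $m$ if, for some unit vector $U$ and scalar $b$, the score $U^T\Gamma_K(X)+b$ is at least $m$ on one class and at most $-m$ on the other. Global average pooling followed by a linear layer is a special case.

**Corollary 7** (Blindness to shape): *Let two images with values in $[-1,1]$ have the same mean, and form two classes from all their cyclic shifts. Assume a) and b) of Theorem 6, and that the model $\epsilon$-fits every image in both classes. Then every linear classifier on $\Gamma_K$ has margin*
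$$m\le A_K\,\epsilon\,\max_X\ell(X),$$
*where the maximum is over both classes.*

Indeed, both classes average to the same constant image, so $U^TL_KX$ has the same average on both. By Theorem 6 the average scores differ by at most $2A_K\epsilon\max\ell(X)$, while they must differ by at least $2m$. This averaging step goes back to Minsky and Papert (1969).

For a disc and a square of equal area, the margin is thus $O(A_K\epsilon\log n)$, although the two classes stay a constant distance apart. The better the model describes these images, the smaller the margin it can offer. With $\gamma$ fixed, a constant margin requires a depth of order at least $\log\frac1{\epsilon\log n}$.

Adding depth does not improve the resulting robustness guarantee. Suppose $\lambda_j\le\frac14(1+1/\mu_j)$ for all $j$, and certify a label whenever the margin exceeds the error bar of Section 4.3. The certified noise level is then at most $6\epsilon\max\ell(X)=O(\epsilon\log n)$, whatever the value of $K$.

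### 5.2 Representing a Disc with Few Molecules

A second hope for the hierarchy is that a few atoms of the effective dictionary $D^{(i)}=D_1\cdots D_i$, called molecules, will describe a whole object. Let $\theta=(x,t)$ be uniform on $\Omega\times[\frac18,\frac14]$. Let $X_\theta$ consist of the pixel averages of the disc with center $x$ and radius $t$.

With no restriction on coherence, one atom per disc suffices for any accuracy. Curvelets reach accuracy $\epsilon$ with $O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$ terms (Candès and Donoho, 2004), and Schäfer (2016) used the disc to show that thresholding in $\alpha$-curvelet frames cannot improve the exponent. Can a redundant dictionary with a nonlinear pursuit do better while satisfying (U)?

**Theorem 8** (A sparsity barrier): *Assume (U), and that the model $\epsilon$-fits $1$ and every $X_\theta$. Fix a layer $i$, put $A=C_\gamma^{\,i}$, and suppose that $\bar\epsilon=\epsilon\log_2n+n^{-1/2}\le1$. The following hold with absolute constants $c,C>0$.*

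1. *The entries of $\Gamma_i(X_\theta)$ that are non-zero with probability at most $c\bar\epsilon^{\,3}$ have total expected energy at most $(CA\bar\epsilon)^2$.*
2. *Let $B\ge1$ be such that, for every $\theta$, we have $\|X_\theta-D^{(i)}\Gamma_i(X_\theta)\|\le B\epsilon$, and $\|D^{(i)}v\|\le B\|v\|$ for all $v$ supported within the support of $\Gamma_i(X_\theta)$. If $AB\bar\epsilon\le c$, then*
$$\mathbb E\,\|\Gamma_i(X_\theta)\|_0\ \ge\ \frac{c}{(AB)^4\,\bar\epsilon}.$$

The proof is in Appendix D. In the first layer $B=\sqrt2$ is always valid, by (1). In any layer one may take $B=\prod_{j\le i}\|D_j\|$.

When $n$ is polynomial in $1/\epsilon$ and at least $\epsilon^{-2}$, the bound has order $(AB)^{-4}/(\epsilon\log(1/\epsilon))$. A polynomial gain over curvelets is therefore impossible in the first layer, however many filters it has. In a deeper layer it requires $AB$ to be polynomially large.

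## 6. Rectification – A Way Out?

Actual networks do distinguish discs from squares. Which of their properties has the model lost? A ReLU layer can contain a filter together with its negative, as in the concatenated ReLU of Shang et al. (2016). Such a pair has coherence one, so (U) excludes it.

Call a layer *rectified* if $D_i=[O_i,-O_i]$ with $O_i$ orthogonal, the codes are nonnegative, and no atom is active together with its negative. Every input then has exactly one code, namely $\Gamma_i=\mathrm{ReLU}(D_i^T\Gamma_{i-1})$. The forward pass is thus an exact pursuit, and it is $1$-Lipschitz at every depth.

**Proposition 9** (Rectified layers see shapes): *Fix a disc and a square of equal area in $\Omega$. For all large $n$, there is a model with two rectified convolutional layers that represents every image exactly and separates the shifts of the two pixelated shapes. Its margin is bounded below independently of $n$.*

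The construction, given in Appendix E, is a matched filter. It shows that replacing the ReLU by a two-sided threshold, a simplification made in the original analysis, changes what a stable cascade can compute. Together with Corollary 7, it gives a rigorous counterpart to the experiments of Guth et al. (2022).

## 7. Conclusion

We asked whether an ML-CSC model can describe shapes, satisfy its recovery condition, and extract nonlinear features from them. Up to the model error, a factor per layer and a logarithm, it cannot. The argument uses no property of the filters beyond coherence and locality, so neither learning nor a change of stride avoids it. It does require the model to fit crops at all scales.

Several questions remain.

1. For fine textures $\ell(X)$ is of order $n$, and Theorem 6 is informative only for very small $\epsilon$. Simon and Elad (2019) note that convolutional sparse coding succeeds mainly on the texture part of images. Which textures admit stable nonlinear codes?
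2. Is the logarithmic loss necessary?
3. Our results do not cover nonlinear pooling between layers. Can pooling or rectification give stable representations of shapes that are far sparser than curvelets?

## Appendix A. Exact Collapse (Proof of Theorem 4)

Fix admissible supports for all layers. The exact tuples within these supports form a vector space, and the images they represent form a subspace. By uniqueness, each $\Gamma_i$ is linear on that subspace. The model is a finite union of such subspaces.

For a dyadic rectangle $R$, the images $(1-\tau)X1_{R'}+\tau X1_{R''}$ with $\tau\in[0,1]$ all belong to the model. Two distinct values of $\tau$ give images in the same subspace, which therefore contains $X1_{R'}$ and $X1_{R''}$. Hence $\Gamma_i(X1_R)=\Gamma_i(X1_{R'})+\Gamma_i(X1_{R''})$. Iterating down to the pixels proves the claim. ∎

## Appendix B. Rigidity along a Segment (Proof of Lemma 5)

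By scaling we may take $\epsilon=1$. The case $\epsilon=0$ follows by letting $\epsilon$ decrease to zero. Put $\nu=\mu/(1+\mu)$, so that $2\lambda\nu\le1-\gamma$ and $\lambda\mu\le1$. For an integer $\rho\ge1$, to be chosen at the end, set
$$p=\lceil1/\gamma\rceil,\qquad P=\lceil6(2\rho+1)^2/\gamma\rceil,\qquad Q=8P^2,\qquad M=PQ.$$
Constants denoted by $C$ depend only on $\gamma$. Those denoted by $C'$ may also depend on $\rho$.

**Blocks and weights.** Along each axis, two windows overlap when their positions differ by less than some $q$. Cut the axis into intervals of between $q$ and $2q-1$ positions, using a single interval if the axis is shorter. This partitions the atoms into *blocks*, arranged in a periodic planar grid. Each block lies within a stripe, and overlapping atoms lie in equal or adjacent blocks. A fully connected layer has one block.

Let $d$ be the $\ell_\infty$ distance on the grid of blocks. Given a block $x$, define
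$$\omega_j=(1+\gamma/4)^{-d(x,\,\mathrm{block}(j))},\qquad |w|_x=\sum_j\omega_j|w(j)|.$$
Then $\omega_j\le(1+\gamma/4)\omega_k$ whenever $j\sim k$. Moreover, the kernel $(1+\gamma/4)^{-d(x,y)/2}$ has row and column sums at most $C$, and so has norm at most $C$ on $\ell_2$.

**The noise.** Let $S_t$ be the support of $g_t$. Put $r_j=\sum_t|\langle d_j,Dg_t-Y_t\rangle|$ for $j\in\bigcup_tS_t$, and $r_j=0$ otherwise. This union has at most $(M+1)\lambda$ elements in a stripe, so (1) gives $\|r\|\le C'$. Define $N(x)=\sum_j\sqrt{\omega_j}\,r_j$. Cauchy–Schwarz in each block, followed by the kernel bound, yields
$$\|N\|\le C'\sqrt\lambda,\tag{4}$$
where the norm of a function of $x$ is its $\ell_2$ norm over the blocks.

**A weighted null space inequality.** Call $w=\sum_t\alpha_tg_t$ *balanced* if $\sum\alpha_t=\sum t\alpha_t=0$ and $\sum|\alpha_t|\le4M$. In that case $Dw=\sum_t\alpha_t(Dg_t-Y_t)$. Expanding $\langle d_j,Dw\rangle$, as in Donoho and Elad (2003), gives
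$$(1+\mu)|w(j)|\le\mu\sum_{k\sim j}|w(k)|+|\langle d_j,Dw\rangle|.$$
Since $w$ vanishes outside $\bigcup_tS_t$, we obtain for every $j$
$$|w(j)|\le\nu\sum_{k\sim j}|w(k)|+C'r_j.\tag{5}$$
Let $a_j\in[0,3]$ have sum at most $(2+\gamma)\lambda$ over every stripe. Multiply (5) by $a_j\omega_j$ and sum over $j$. As $(1+\gamma/4)(2+\gamma)\lambda\nu\le1-\gamma/4$, we get
$$\sum_ja_j\omega_j|w(j)|\le(1-\gamma/4)|w|_x+C'N(x).\tag{6}$$

**The quantities to be bounded.** Let $c_t=(1-t/M)g_0+(t/M)g_M$ be the chord, which is supported on $S=S_0\cup S_M$. The vectors $u_t=g_t-c_t$ are balanced. Put
$$e_j=\max_t|u_t(j)|,\qquad\Delta(x)=\max_t|u_t|_x,\qquad F(x)=\sum_{j\in S}\sqrt{\omega_j}\,e_j.$$
In Steps 1–3 the block $x$ is fixed and is omitted from $\Delta$, $F$ and $N$. A *zero* of $j$ is a time $t$ with $g_t(j)=0$.

**Step 1: a quiet interval.** Call $j\in S$ *steep* if $c_t(j)$ changes by more than $e_j$ over $Q$ steps. At any zero of $j$ we have $|c_t(j)|\le e_j$. The zeros of a steep index therefore lie in an interval of length less than $2Q$, and meet at most three of the $P$ intervals $[kQ,(k+1)Q]$.

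At most $2\lambda(2\rho+1)^2$ indices of $S$ lie within distance $\rho$ of $x$. By the choice of $P$, one of the intervals, $I=[s,s+Q]$, contains zeros of at most $\gamma\lambda$ steep indices within that distance. Denote this set of indices by $Z_{\rm near}$. Let $Z_{\rm far}$ be the set of all other steep indices with a zero in $I$.

**Step 2: little bending on $I$.** For $s<t<s+Q$ put
$$w_t=g_{t-1}-2g_t+g_{t+1},\qquad\phi_t=(t-s)(s+Q-t).$$
Each $w_t$ is balanced. The triangle inequality gives the following discrete form of Kato's inequality (Kato, 1972):
$$|w_t(j)|\le2\cdot1_{j\in S_t}|w_t(j)|+\big(|g_{t-1}(j)|-2|g_t(j)|+|g_{t+1}(j)|\big).$$
Multiply by $\phi_t$ and sum by parts. Since $\phi$ vanishes at both ends of $I$ and has second difference $-2$,
$$\sum_t\phi_t|w_t(j)|\le2\sum_t\phi_t1_{j\in S_t}|w_t(j)|+Q\big(|g_s(j)|+|g_{s+Q}(j)|\big).\tag{7}$$
We bound the left-hand side according to the type of $j$.

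- If $j$ has no zero in $I$, then (7) holds without its last term.
- If $j\notin S$, then $g_t(j)=u_t(j)$. After weighting by $\omega_j$, the last terms of (7) for these indices total at most $2Q\Delta$.
- If $j\in S$ has a zero in $I$ and is not steep, then $|c_t(j)|\le2e_j$ and $|g_t(j)|\le3e_j$ on $I$. These weighted last terms total at most $6QF$.
- If $j\in Z_{\rm far}$, we use $|w_t(j)|\le4e_j$, $\sum\phi_t\le Q^3/4$ and $\omega_j\le\zeta\sqrt{\omega_j}$, where $\zeta=(1+\gamma/4)^{-\rho/2}$. These indices contribute at most $Q^3\zeta F$.
- If $j\in Z_{\rm near}$, we keep the left-hand side as it is.

Sum these bounds with the weights $\omega_j$, and apply (6) to each $w_t$ with $a=2\cdot1_{S_t}+1_{Z_{\rm near}}$. The result is
$$\frac\gamma4\sum_t\phi_t|w_t|_x\le Q(2\Delta+6F)+Q^3\zeta F+C'N.$$
On the middle half of $I$ we have $\phi_t\ge Q^2/8$, and this half contains at least $Q/(4p)$ disjoint runs of $p$ consecutive times. One run, $b+1,\dots,b+p$, therefore satisfies
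$$m:=\sum_{t=b+1}^{b+p}|w_t|_x\le C\big(Q^{-2}(\Delta+F)+\zeta F\big)+C'N.\tag{8}$$

**Step 3: extrapolation.** Let $h_t$ be the affine sequence that agrees with $g_t$ at $b$ and $b+1$. Put $m_j=\sum_{t=b+1}^{b+p}|w_t(j)|$, so that $m=\sum_j\omega_jm_j$. For $b\le t\le b+p$ we have $g_t-h_t=\sum_{b<t'<t}(t-t')w_{t'}$, and hence $|g_t(j)-h_t(j)|\le p\,m_j$.

If $j$ has two zeros among these $p+1$ times, then $|h_t(j)|\le p\,m_j$ at two distinct integers. It follows that $|h_t(j)|\le3Mp\,m_j$ for all $0\le t\le M$. Let $H$ be the set of the remaining indices. Each of them is active at $p$ or more of the $p+1$ times, so $H$ has at most $(1+1/p)\lambda\le(1+\gamma)\lambda$ elements in a stripe.

For any $t$, the vector $g_t-h_t$ is balanced, and its weighted mass outside $S_t\cup H$ is at most $3Mp\,m$. Inequality (6) with $a=1_{S_t\cup H}$ gives
$$\frac\gamma4|g_t-h_t|_x\le3Mp\,m+C'N.$$
Now $u_t$ equals $g_t-h_t$ minus a convex combination of $g_0-h_0$ and $g_M-h_M$. Combining this with (8), we obtain for every block $x$
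$$\Delta(x)\le\delta\big(\Delta(x)+F(x)\big)+C'N(x),\qquad\delta=C\big(P/Q+PQ\zeta\big).\tag{9}$$
Here $P/Q=1/(8P)$, the product $PQ$ is polynomial in $\rho$, and $\zeta$ decays exponentially. Thus $\delta\to0$ as $\rho\to\infty$.

**Step 4: summing over the blocks.** If $j$ lies in block $y$, then (5) applied to $u_t$ gives
$$e_j\le2\nu\Delta(y)+C'r_j.\tag{10}$$
A block contains at most $2\lambda$ indices of $S$, and $2\lambda\nu\le1$. The kernel bound therefore yields $\|F\|\le C\|\Delta\|+C'\|N\|$. Insert this into (9), and fix $\rho$, depending only on $\gamma$, so large that the coefficient of $\|\Delta\|$ on the right is at most $\frac12$. By (4), $\|\Delta\|\le C'\sqrt\lambda$.

Finally, $u_t$ has at most $3\lambda$ non-zeros in a block, so (10) gives
$$\|u_t\|\le2\nu\sqrt{3\lambda}\,\|\Delta\|+C'\|r\|\le C'(\nu\lambda+1)\le2C'.$$
Since $\rho$ now depends only on $\gamma$, so do $M$ and this bound. ∎

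## Appendix C. Collapse in the Presence of Model Errors (Proof of Theorem 6)

Fix a layer $i$, and define the defect of $X$ at $R$ by
$$\partial_R(X)=\Gamma_i(X1_R)-\Gamma_i(X1_{R'})-\Gamma_i(X1_{R''}).$$
We first show that, whenever the model $\epsilon$-fits $X$,
$$\|\partial_R(X)\|\le\tfrac12A_i\,\epsilon',\qquad\text{where }\epsilon'=\epsilon|R|^{1/2}.\tag{11}$$

For item 1, consider $Z_t=(1-t/M)X1_{R'}+(t/M)X1_{R''}$, with $M$ as in Lemma 5. Let $\delta_j$ be the largest distance between $\Gamma_j(Z_t)$ and its chord, so that $\delta_0=0$. The vector $D_j\Gamma_j(Z_t)$ is within $\delta_{j-1}+\epsilon'$ of the chord of layer $j-1$, which is affine in $t$. Lemma 5 gives $\delta_j\le C_0(\delta_{j-1}+\epsilon')$, and hence $\delta_i\le(2C_0)^i\epsilon'$. Since $Z_{M/2}=\frac12X1_R$, homogeneity gives $\|\partial_R(X)\|\le2\delta_i$. Thus (11) holds with $C_\gamma=\max(8C_0,\gamma^{-1/2})$.

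For item 2, the defect in layer $j$ has at most $3\lambda_j$ non-zeros in a stripe. Its image under $D_j$ differs from the defect in layer $j-1$ by three residuals, and the defect in layer $0$ is zero. The norms of all these residuals, over all layers, sum to at most $3\epsilon'$. Applying (1) one layer at a time proves (11).

We now construct the linear map. Let $X_R$ be the mean of $X$ on $R$, and put
$$V_R(X)=(X_{R'}-X_R)\,\Gamma_i(1_{R'})+(X_{R''}-X_R)\,\Gamma_i(1_{R''}),$$
$$L_iX=X_\Omega\,\Gamma_i(1)+\sum_RV_R(X),$$
where the sum is over all dyadic rectangles larger than a pixel. This map is linear in $X$ and depends only on the model.

Let $G(R)=\Gamma_i(X1_R)-X_R\Gamma_i(1_R)$. Direct substitution gives
$$G(R)-G(R')-G(R'')=\partial_R(X)-X_R\,\partial_R(1)+V_R(X).$$
If $X$ is constant on $R$, then $G(R)=0$ by homogeneity, and $V_R(X)=0$. Sum the identity over the rectangles on which $X$ is not constant. The left-hand side telescopes to $G(\Omega)$, and therefore
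$$\Gamma_i(X)-L_iX=\sum_{R:\ X\text{ not constant on }R}\big(\partial_R(X)-X_R\,\partial_R(1)\big).$$
Since $|X_R|\le1$, inequality (11) for $X$ and for $1$ completes the proof. ∎

## Appendix D. A Sparsity Barrier (Proof of Theorem 8)

In this appendix all constants are absolute, and $\|\cdot\|_q$ denotes the $L^q$ norm in $\theta$. Let $\chi_\theta$ be the indicator of the disc before pixelation. Then $\|\chi_\theta-X_\theta\|\le Cn^{-1/2}$.

The Fourier coefficient of $\chi_\theta$ at $k\ne0$ has modulus $t|J_1(2\pi t|k|)|/|k|$. We use the classical expansion
$$J_\alpha(z)=\sqrt{2/(\pi z)}\,\cos\big(z-\tfrac{\alpha\pi}2-\tfrac\pi4\big)+O(z^{-3/2}).$$
Averaging over the radius, a familiar device in discrepancy theory (Beck, 1987), gives
$$\sigma_k:=\mathbb E|\hat\chi_\theta(k)|^2\ge c(1+|k|)^{-3},\qquad k\in\mathbb Z^2.\tag{12}$$
For large $k$ this follows from the expansion. For the finitely many other $k$ it holds because the zeros of $J_1$ are isolated and $\sigma_0>0$.

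**Step 1: discs are far from small subspaces.** Let $W$ be a finite-dimensional subspace of $L^2(\Omega)$, with projector $\Pi$, and let $f_k$ denote the Fourier basis. Since the center is uniform,
$$\mathbb E\,\mathrm{dist}(\chi_\theta,W)^2=\sum_k\sigma_k\big(1-\|\Pi f_k\|^2\big).$$
Keep only the $2(1+\dim W)$ frequencies nearest to the origin. Using (12) and $\sum_k\|\Pi f_k\|^2=\dim W$, we get
$$\mathbb E\,\mathrm{dist}(\chi_\theta,W)^2\ge c(1+\dim W)^{-1/2}.\tag{13}$$

**Step 2: linear responses are spread out.** Let $\psi$ be a trigonometric polynomial with frequencies $|k|_\infty\le\Lambda$, where $\Lambda\ge1$, and let $v(\theta)=\langle\psi,\chi_\theta\rangle$. We claim that
$$\|v\|_6\le C_1\Lambda^{1/2}\|v\|_2.\tag{14}$$

The estimate of Strichartz (1977) states that
$$\|e^{\pm it|\nabla|}f\|_{L^6(\mathbb R^2\times\mathbb R)}\le C\big\||\nabla|^{1/2}f\big\|_{L^2(\mathbb R^2)}.$$
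It implies the known fact that averaging over the circle of center $x$ and radius $t$ is bounded from $L^2(\mathbb R^2)$ to $L^6(\mathbb R^2\times[\frac18,\frac14])$. Indeed, the multiplier of this operator is
$$J_0(2\pi t|\xi|)=1_{|\xi|>1}\frac{\cos(2\pi t|\xi|-\pi/4)}{\pi\sqrt{t|\xi|}}+O\big((1+|\xi|)^{-3/2}\big).$$
The Strichartz estimate handles the first term. The remainder is bounded in $L^3(\mathbb R^2)$, so it is handled by the Hölder and Hausdorff–Young inequalities.

Write $\psi=\hat\psi(0)+\operatorname{div}\Phi$, where $\Phi$ is a periodic gradient field. By the divergence theorem, $|v(\theta)|$ is at most $|\hat\psi(0)|$ plus $2\pi t$ times the mean of $|\Phi|$ on the boundary circle. Apply the circular bound to $|\Phi|$ restricted to $[-1,2]^2$. Together with (12), this gives
$$\|v\|_6^2\le C\sum_k\frac{|\hat\psi(k)|^2}{(1+|k|)^2}\le C\Lambda\sum_k\sigma_k|\hat\psi(k)|^2=C\Lambda\|v\|_2^2,$$
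which is (14).

**Step 3: the code is close to such responses.** Put $g(\theta)=\Gamma_i(X_\theta)$, $u(\theta)=L_iX_\theta$ and $\Lambda=\bar\epsilon^{-2}$. Theorem 6 and (3) give $\|g(\theta)-u(\theta)\|\le CA\bar\epsilon$. Pixel averaging is an orthogonal projection, so each entry of $u$ has the form $\langle\psi_j,\chi_\theta\rangle$.

Shifting a disc by $y$ changes it by at most $C|y|^{1/2}$ in norm. By (2), it follows that
$$\|u(x+y,t)-u(x,t)\|\le CA\bar\epsilon\qquad\text{for }|y|_\infty\le1/\Lambda.$$
The mean of $|e^{2\pi ik\cdot y}-1|^2$ over these $y$ is at least $1$ when $|k|_\infty>\Lambda$. Let $v$ be obtained from $u$ by deleting those frequencies in $x$. Parseval's identity gives $\mathbb E\|u-v\|^2\le(CA\bar\epsilon)^2$, and thus
$$\sum_j\|g_j-v_j\|_2^2\le(CA\bar\epsilon)^2.\tag{15}$$
Every entry $v_j$ satisfies (14).

**Step 4: rare entries.** Let $E_j$ be the event that $g_j(\theta)\ne0$. Call $j$ *rare* if $\mathbb P(E_j)\le(2C_1)^{-3}\bar\epsilon^{\,3}$. For such $j$, Hölder's inequality and (14) give
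$$\|v_j1_{E_j}\|_2\le\mathbb P(E_j)^{1/3}\|v_j\|_6\le\tfrac12\|v_j\|_2.$$
Since $g_j$ vanishes outside $E_j$, we get $\|g_j-v_j\|_2\ge\frac12\|v_j\|_2$, and so $\|g_j\|_2\le3\|g_j-v_j\|_2$. Summing the squares and using (15) proves item 1.

Let $s=\mathbb E\|g(\theta)\|_0=\sum_j\mathbb P(E_j)$. At most $Cs\bar\epsilon^{-3}$ indices are not rare. Let $W$ be the span of their columns in $D^{(i)}$. By the assumptions on $B$ and the bound on the rare entries,
$$\mathbb E\,\mathrm{dist}(\chi_\theta,W)^2\le(CAB\bar\epsilon)^2.$$
Comparison with (13) gives $1+Cs\bar\epsilon^{-3}\ge c(AB\bar\epsilon)^{-4}$. When $AB\bar\epsilon$ is small enough, this proves item 2. ∎

## Appendix E. Rectified Layers See Shapes (Proof of Proposition 9)

Let $\alpha$ be the common area. By compactness, the largest overlap of the disc with a translate of the square is $\alpha-3\eta$ for some $\eta>0$. Let $X$ and $X'$ be the pixelated disc and square. Pixelation preserves means and changes the overlaps by $O(1/n)$.

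Identify each channel with an image, and define a cyclic convolution $H$ by
$$(HZ)(y)=\langle X(\cdot-y),Z\rangle-(1-2\eta/\alpha)\langle1,Z\rangle.$$
Its kernel is bounded by $1$ in absolute value, so $\|H\|\le1$. The operator $G=(I-H^TH)^{1/2}$ is also a cyclic convolution, and all such operators commute. Hence
$$O_1=I,\qquad O_2^T=\begin{pmatrix}H&-G\\G&H^T\end{pmatrix}$$
are orthogonal.

For a nonnegative image $Z$ we have $\Gamma_1=(Z,0)$, and the first channel of $\Gamma_2$ is $\mathrm{ReLU}(HZ)$. Take its spatial mean as the score. This is a linear functional of $\Gamma_2$ of norm one, and it does not change when $Z$ is shifted.

For large $n$ we have $HX'\le-\eta+O(1/n)\le0$ everywhere, so the square has score zero. On the other hand, $(HX)(y)\ge2\eta-O(|y|+1/n)\ge\eta$ for $|y|\le c\eta$. The disc therefore has score at least $c'\eta^3$, and the margin is at least half of this. ∎
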